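# Sharp Bounds on Interim Risk in Multi-Period Mean-Variance Asset-Liability Management with General Correlation and Bounded Sharpe Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper compares the terminal risk of a multi-period mean-variance asset-liability (MVAL) portfolio with its interim risk, the square root of the expected sum of squared one-period changes of its marked net wealth. The market contains a risk-free asset, and the best dynamic Sharpe ratio available from any date and state is assumed to be at most $S$. Under general correlation, for every admissible policy and square-integrable liability, the interim risk lies between $1/K$ and $K$ times the terminal standard deviation, where $K=(S+\sqrt{1+S^2})^2$. As bounds valid for all horizons, both constants are best possible, already in two-regime markets. The best constants for serially independent returns are also found. The upper one grows like $\sqrt e\,S$, against $4S^2$ under general correlation. The same argument gives the best constants in the $A_2$-weighted $L^2$ inequalities for the martingale square function over arbitrary discrete filtrations. On finite scenario trees, the bounds extend to markets with only risky assets and give a convergence rate for the no-shorting problem.

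**Keywords** Asset-liability management, interim risk, mean-variance, serially correlated returns, weighted square function.

## 1 Introduction

The mean-variance model of Markowitz [1] was solved in a multi-period setting by Li and Ng [2], and Leippold, et al. [3] added a liability. Wu, Wu and Lin [4] then allowed the returns of the assets and the liability to have an arbitrary serial dependence. They expressed the policy and the efficient frontier through a few backward recursions, and found in an example that correlation improves the frontier.

A frontier describes only the terminal date, whereas a pension fund or an insurer reports its net wealth in every period. One response is to add intermediate constraints or penalties to the model [5, 6]. We ask instead what the terminal variance already guarantees. *How large can the accumulated period-by-period fluctuation of the net wealth be, relative to its terminal variance, and how does general correlation change the answer?*

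When all conditional risk premia vanish, the two quantities are equal. In general the answer is governed by the process $\rho_t$ of [4], which is the opportunity process of mean-variance hedging [7, 8]. Delbaen, et al. [9] connected such hedging problems with weighted norm inequalities. Choulli, et al. [10] proved inequalities of Burkholder–Davis–Gundy type for signed pricing measures, without determining the best constants.

For a positive pricing measure, the question is a weighted inequality for the martingale square function. Let $A$ denote the $A_2$ characteristic of the weight. The dyadic upper bound is linear in $A$ [11]. For arbitrary atomic filtrations, the upper and lower bounds are both linear in $A$, and this order is optimal [12, 13]. Bañuelos and Osękowski [14] obtained the explicit upper constants $8\sqrt2A$ for dyadic martingales and $2^{7/4}A$ for continuous ones. To our knowledge, the best constants for arbitrary filtrations have not been determined. Moreover, the pricing measure of the MVAL model can be signed, a case that [11–14] do not cover.

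Write $\sigma$ for the terminal standard deviation and $\mathcal R$ for the interim risk. Assume that there is a risk-free asset and that all conditional dynamic Sharpe ratios are at most $S$. Put $A=1+S^2$. Our main results are the following.

- Under general correlation, $K^{-1}\sigma\le\mathcal R\le K\sigma$ with $K=(\sqrt A+\sqrt{A-1})^2$. The pricing measure may be signed.

- Under serial independence, $\lambda_-\mathcal R^2\le\sigma^2\le\lambda_+\mathcal R^2$, where $\lambda_\pm$ are the two roots of $\lambda-1-\ln\lambda=\ln A$.

- Optimal MVAL policies satisfy $\mathcal R^2+\sigma^2+\mu^2\le2A\sigma\mathcal R$, where $\mu$ is the expected increase of the marked net wealth. Without a liability, their ratio $\mathcal R/\sigma$ is at most $\sqrt A$ under independence, but it can approach $A+\sqrt{A^2-A}$ under general correlation.

For every $A>1$, the constants $K^{\pm1}$, $\lambda_\pm$ and $2A$ are the best that hold for all horizons. Thus correlation can raise the interim risk per unit of terminal risk from order $S$ to order $S^2$, and no further.

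Section 2 sets up the model. Section 3 proves the bounds and gives two extensions. Section 4 contains an example, and Section 5 concludes. The extremal markets are constructed in the Appendix.

## 2 Formulation

We use the model of [4]. Let $(\mathcal F_t)_{t=0}^T$ be a filtration with trivial $\mathcal F_0$, and write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$. In period $t$, the $n$ risky assets have gross returns $\boldsymbol e_t$ and the liability has gross return $p_t>0$. Both are $\mathcal F_{t+1}$-measurable. We assume that each $\boldsymbol e_t$ and the product $p_0\cdots p_{T-1}$ are square integrable.

The risk-free return $r_t>0$ is deterministic. Put $\boldsymbol d_t=\boldsymbol e_t-r_t\mathbf 1$ and $\gamma_t=\prod_{s=t}^{T-1}r_s$. A policy $\boldsymbol u$ is *admissible* if each $\boldsymbol u_t$ is $\mathcal F_t$-measurable and $\boldsymbol d_t^{\mathrm T}\boldsymbol u_t$ is square integrable. For $\omega>0$, the MVAL problem is

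$$
(\mathcal P_f):\quad\min_{\boldsymbol u}\ \omega\mathrm{Var}[x_T-l_T]-\mathbb E[x_T-l_T]\quad\text{s.t.}\quad x_{t+1}=r_tx_t+\boldsymbol d_t^{\mathrm T}\boldsymbol u_t,\quad l_{t+1}=p_tl_t .
$$

**Assumption 2.1** Each conditional covariance matrix $\mathrm{Cov}_t[\boldsymbol e_t]$ is positive definite.

Starting from $\rho_T=1$ and $\eta_T=-1$, define

$$
\begin{aligned}
\boldsymbol k_t&=\mathbb E_t^{-1}[\rho_{t+1}\boldsymbol d_t\boldsymbol d_t^{\mathrm T}]\,\mathbb E_t[\rho_{t+1}\boldsymbol d_t],\\
\rho_t&=\mathbb E_t[\rho_{t+1}(1-\boldsymbol k_t^{\mathrm T}\boldsymbol d_t)],\qquad
\eta_t=\mathbb E_t[p_t\eta_{t+1}(1-\boldsymbol k_t^{\mathrm T}\boldsymbol d_t)].
\end{aligned}\tag{1}
$$

These are the recursions (22) and (23) of [4]. By Theorem 3.8 there, the frontier of the problem restarted at time $t$ has asymptotic slope $\sqrt{1/\rho_t-1}$. We call this slope the *conditional dynamic Sharpe ratio*. The minimum-variance point of that frontier has mean

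$$
N_t=\gamma_tx_t+\frac{\eta_t}{\rho_t}\,l_t .\tag{2}
$$

We call $N_t$ the *marked net wealth*. It is the wealth less the model's own value of the liability, in money of date $T$, and $N_T=x_T-l_T$. The *terminal risk* $\sigma$ and the *interim risk* $\mathcal R$ of a policy are defined by

$$
\sigma^2=\mathrm{Var}[N_T],\qquad\mathcal R^2=\sum_{t=0}^{T-1}\mathbb E[(N_{t+1}-N_t)^2].
$$

**Assumption 2.2** There is a constant $A=1+S^2>1$ such that $\rho_t\ge1/A$ almost surely for all $t$.

**Remark 2.3** Assumption 2.2 says that no conditional dynamic Sharpe ratio exceeds $S$. Under Assumption 2.1, it holds for some $A$ on every finite scenario tree, and (1) computes such an $A$. It excludes models with unbounded conditional Sharpe ratios, such as an untruncated Gaussian autoregression.

Both assumptions are in force unless stated otherwise. Throughout,

$$
K=(\sqrt A+\sqrt{A-1})^2,\qquad\text{so that}\qquad K^{\pm1}=2A-1\pm2\sqrt{A(A-1)}.\tag{3}
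$$

## 3 Sharp Bounds on Interim Risk

### 3.1 The Bounds Under General Correlation

We first isolate the structure that the proofs use. A *pricing system with bound $A$* consists of $\mathcal F_{t+1}$-measurable variables $z_t$ and $\mathcal F_t$-measurable variables $a_t$ such that

$$
a_T=1,\qquad1\le a_t\le A,\qquad\mathbb E_t[z_t]=1,\qquad\mathbb E_t[z_t^2a_{t+1}]=a_t.\tag{4}
$$

The $z_t$ may take negative values. An adapted square-integrable process $G$ is *fair* if $\mathbb E_t[z_tG_{t+1}]=G_t$ for all $t<T$. We write $\Delta_t=G_{t+1}-G_t$ and $v_t=\mathrm{Var}_t[z_t]$. By (4), $\mathbb E_t[z_t^2]=1+v_t\le A$.

The first lemma is standard in mean-variance hedging [7, 8]. We include its proof for completeness.

**Lemma 3.1** *The variables $a_t=1/\rho_t$ and $z_t=\rho_{t+1}(1-\boldsymbol k_t^{\mathrm T}\boldsymbol d_t)/\rho_t$ form a pricing system with bound $A$, and $\mathbb E_t[z_t\boldsymbol d_t]=\mathbf 0$. For every admissible policy and every constant $\theta$, the process $N_t-\theta$ is fair.*

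*Proof* The definition of $\boldsymbol k_t$ gives $\mathbb E_t[\rho_{t+1}(1-\boldsymbol k_t^{\mathrm T}\boldsymbol d_t)\boldsymbol d_t]=\mathbf 0$, that is, $\mathbb E_t[z_t\boldsymbol d_t]=\mathbf 0$. Consequently,

$$
\rho_t=\mathbb E_t[\rho_{t+1}(1-\boldsymbol k_t^{\mathrm T}\boldsymbol d_t)^2]=\min_{\boldsymbol k}\mathbb E_t[\rho_{t+1}(1-\boldsymbol k^{\mathrm T}\boldsymbol d_t)^2]\le\mathbb E_t[\rho_{t+1}].
$$

Together with (1) and Assumption 2.2, this yields (4).

Let $V_t=\eta_tl_t/\rho_t$. The recursion for $\eta_t$ reads $V_t=\mathbb E_t[z_tV_{t+1}]$, so $V_t^2\le A\,\mathbb E_t[V_{t+1}^2]$. Backward induction from $V_T=-l_T$ shows that $V$ is well defined and fair. The process $\gamma_tx_t$ is fair because its increments are $\gamma_{t+1}\boldsymbol d_t^{\mathrm T}\boldsymbol u_t$. Constants are fair as well. ∎

The next lemma is the key estimate. Its proof follows the quantity $G_t^2/(a_t-b)$. Bañuelos and Osękowski [14] use the related quantity $G_t^2/(a_t-1/2)^\alpha$ with $\alpha<1$. With exponent one, the Cauchy–Schwarz inequality handles arbitrary jumps and signs.

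**Lemma 3.2** *In any pricing system with bound $A$, every fair process satisfies*

$$
\sum_{t=0}^{T-1}\mathbb E[v_tG_t^2]\le4A(A-1)\,\mathbb E[G_T^2].\tag{5}
$$

*Proof* Fix $b\in[0,1)$. By (4),

$$
\mathbb E_t[z_t^2(a_{t+1}-b)]=a_t-b-bv_t,
$$

and the left side is at least $1-b>0$. Applying the conditional Cauchy–Schwarz inequality to $G_t=\mathbb E_t[z_tG_{t+1}]$ gives

$$
\mathbb E_t\Big[\frac{G_{t+1}^2}{a_{t+1}-b}\Big]\ge\frac{G_t^2}{a_t-b-bv_t}\ge\frac{G_t^2}{a_t-b}+\frac{b\,v_tG_t^2}{(A-b)^2}.\tag{6}
$$

The second step uses $1/(y-h)\ge1/y+h/y^2$ for $0\le h<y$, and $a_t\le A$. Take expectations and sum over $t$. Since $a_T=1$, we obtain for $b>0$

$$
\sum_{t=0}^{T-1}\mathbb E[v_tG_t^2]\le\frac{(A-b)^2}{b(1-b)}\,\mathbb E[G_T^2].
$$

At $b=A/(2A-1)$ the coefficient equals $4A(A-1)$. ∎

**Lemma 3.3** *In any pricing system with bound $A$, every fair process satisfies*

$$
K^{-2}\,\mathbb E[G_T^2]\le\mathbb E\Big[G_0^2+\sum_{t=0}^{T-1}\Delta_t^2\Big]\le K^2\,\mathbb E[G_T^2].\tag{7}
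$$

*Here $\mathcal F_0$ need not be trivial.*

*Proof* Let $H=\mathbb E[G_T^2]$, and let $J$ be the middle term of (7). Expanding $G_{t+1}^2=(G_t+\Delta_t)^2$ gives

$$
H-J=2\sum_{t=0}^{T-1}\mathbb E[G_t\Delta_t].\tag{8}
$$

Since $\mathbb E_t[z_t\Delta_t]=0$, we have $\mathbb E[G_t\Delta_t]=\mathbb E[G_t(1-z_t)\Delta_t]$. The Cauchy–Schwarz inequality, (5) and (3) now give

$$
|H-J|\le2\Big(\sum_t\mathbb E[v_tG_t^2]\Big)^{1/2}J^{1/2}\le4\sqrt{A(A-1)}\,\sqrt{HJ}=(K-K^{-1})\sqrt{HJ}.
$$

If one of $H,J$ vanishes, so does the other. Otherwise $y=\sqrt{J/H}$ satisfies $|y-y^{-1}|\le K-K^{-1}$, which means $K^{-1}\le y\le K$. ∎

**Theorem 3.4** *Under Assumptions 2.1 and 2.2, every admissible policy satisfies*

$$
K^{-1}\sigma\le\mathcal R\le K\sigma.\tag{9}
$$

*For each $A>1$, neither constant can be improved uniformly in $T$. This remains true for two-regime markets with one risky asset, no liability and no short sales of the risky asset.*

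*Proof* The right inequality of (7), applied to $G=N-\mathbb E[N_T]$, gives $\mathcal R^2\le K^2\sigma^2$. The left inequality, applied to $G=N-N_0$, gives $\sigma^2\le\mathbb E[(N_T-N_0)^2]\le K^2\mathcal R^2$. Sharpness is proved in Appendix A.1. ∎

**Remark 3.5** A bound on the Sharpe ratio at time $0$ alone is not enough. Appendix A.1 shows that $\mathcal R/\sigma$ can be arbitrarily large, or arbitrarily small, while the initial frontier is arbitrarily flat.

For positive $z_t$, Lemma 3.3 takes a classical form.

**Corollary 3.6** *Let $\nu$ be a probability measure with an arbitrary discrete filtration. Let $w>0$ be integrable, with $\mathbb E^\nu_t[w]\,\mathbb E^\nu_t[w^{-1}]\le A$ for all $t$. Then every $\nu$-martingale $f_0,\dots,f_T$ in $L^2(w)$ satisfies*

$$
K^{-1}\|f_T\|_{L^2(w)}\le\Big\|\Big(f_0^2+\sum_{t<T}(f_{t+1}-f_t)^2\Big)^{1/2}\Big\|_{L^2(w)}\le K\|f_T\|_{L^2(w)}.
$$

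*For each $A>1$, both constants are best possible over all such filtrations, weights and horizons.*

*Proof* Put $w_t=\mathbb E^\nu_t[w]$. Replacing $w$ by $w_T$ leaves the norms unchanged, and it preserves the hypothesis by Jensen's inequality. Let $\mathbb P$ be the probability measure proportional to $w_T\nu$, and set

$$
z_t=w_t/w_{t+1},\qquad a_t=w_t\,\mathbb E_t^\nu[w_T^{-1}].
$$

Then $\mathbb E_t[z_tY]=\mathbb E^\nu_t[Y]$ for $\mathcal F_{t+1}$-measurable $Y$. Hence (4) holds and $f$ is fair, so Lemma 3.3 applies.

In the markets of Appendix A.1, all $z_t$ are positive. With $Z=\prod_tz_t$, the choice $\nu=Z\mathbb P$ and $w=1/Z$ recovers their pricing systems. This proves sharpness. ∎

### 3.2 The Bounds Under Serial Independence

If $\boldsymbol d_t$ is independent of $\mathcal F_t$ for every $t$, then $\rho_t$ is deterministic. Put $\varphi(\lambda)=\lambda-1-\ln\lambda$, and let $\lambda_-<1<\lambda_+$ be the two solutions of $\varphi(\lambda)=\ln A$.

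**Theorem 3.7** *Suppose that Assumptions 2.1 and 2.2 hold and that $\rho_t$ is deterministic. Then every admissible policy satisfies*

$$
\lambda_-\mathcal R^2\le\sigma^2\le\lambda_+\mathcal R^2.\tag{10}
$$

*For each $A>1$, neither constant can be improved uniformly in $T$, even for one risky asset with independent returns and no liability.*

*Proof* Let $G$ be fair, and put $H_t=\mathbb E[G_t^2]$ and $J_t=G_0^2+\sum_{s<t}\mathbb E[\Delta_s^2]$. We show by induction that, whenever $J_t>0$,

$$
H_t>0\qquad\text{and}\qquad\varphi(H_t/J_t)\le\ln(\rho_t/\rho_0).\tag{11}
$$

This is clear at $t=0$. For the inductive step, write

$$
\beta=1-\rho_t/\rho_{t+1}\in[0,1),\qquad\delta=\mathbb E[\Delta_t^2],\qquad C=\mathbb E[G_t\Delta_t].
$$

If $\delta=0$, then $H_t$ and $J_t$ do not change. If $J_t=0<\delta$, then $G_t=0$ and $H_{t+1}/J_{t+1}=1$. We may therefore assume $J_t>0$ and $\delta>0$.

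By (4), $\mathbb E_t[z_t^2]=1/(1-\beta)$, so $\mathbb E_t[(1-(1-\beta)z_t)^2]=\beta$. Since $C=\mathbb E[G_t(1-(1-\beta)z_t)\Delta_t]$, it follows that $C^2\le\beta H_t\delta$. The symmetric matrix

$$
\begin{pmatrix}H_t/J_t&C/\sqrt{J_t\delta}\\ C/\sqrt{J_t\delta}&1\end{pmatrix}
$$

thus has trace $1+H_t/J_t$ and determinant at least $(1-\beta)H_t/J_t>0$. Its eigenvalues $\xi_1,\xi_2$ are positive and satisfy

$$
\varphi(\xi_1)+\varphi(\xi_2)\le\varphi(H_t/J_t)-\ln(1-\beta).
$$

Its Rayleigh quotient at $(\sqrt{J_t},\sqrt\delta)$ is $H_{t+1}/J_{t+1}$, which therefore lies between $\xi_1$ and $\xi_2$. Since $\varphi$ is convex and nonnegative, $\varphi(H_{t+1}/J_{t+1})\le\varphi(\xi_1)+\varphi(\xi_2)$. This proves (11).

At $t=T$ we obtain $\lambda_-J_T\le H_T\le\lambda_+J_T$. The choices $G=N-\mathbb E[N_T]$ and $G=N-N_0$ give (10), as in Theorem 3.4. Sharpness is proved in Appendix A.2. ∎

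As $A\to\infty$, we have $\lambda_-\sim1/(eA)$, $\lambda_+\sim\ln A$ and $K\sim4A$. Correlation therefore raises the supremum of $\mathcal R/\sigma$ from about $\sqrt e\,S$ to about $4S^2$. It raises the supremum of $\sigma/\mathcal R$ from about $\sqrt{2\ln S}$ to about $4S^2$.

### 3.3 The Bounds for Optimal Policies

The extremal policies of Theorem 3.4 need not be efficient. The next theorem shows that interim risk of order $S^2\sigma$ also occurs on the frontier. Write $\mu=\mathbb E[N_T]-N_0$.

**Theorem 3.8** *Under Assumptions 2.1 and 2.2, every optimal policy of $(\mathcal P_f)$ satisfies*

$$
\mathcal R^2+\sigma^2+\mu^2\le2A\,\sigma\mathcal R.\tag{12}
$$

*For each $A>1$, the constant $2A$ cannot be improved uniformly in $T$. Along suitable two-regime markets with $l_0=0$, the ratio $\mathcal R/\sigma$ of the optimal policy tends to either of the values $A\pm\sqrt{A^2-A}$.*

*Proof* Put $G=N-\mathbb E[N_T]-1/(2\omega)$ and $M_t=\mathbb E_t[G_T]$. The first-order condition of $(\mathcal P_f)$ says that $G_T$ is orthogonal to every admissible gain. The gain $\boldsymbol k_t^{\mathrm T}\boldsymbol d_t=1-z_ta_{t+1}/a_t$ is square integrable, and it may be multiplied by the indicator of any event in $\mathcal F_t$. Hence $\mathbb E_t[M_{t+1}\boldsymbol k_t^{\mathrm T}\boldsymbol d_t]=0$.

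We claim that $M_t=\rho_tG_t$. This holds at $T$. If it holds at $t+1$, then

$$
M_t=\mathbb E_t[M_{t+1}(1-\boldsymbol k_t^{\mathrm T}\boldsymbol d_t)]=\rho_t\mathbb E_t[z_tG_{t+1}]=\rho_tG_t .
$$

Inequality (6) with $b=0$ now reads $\mathbb E_t[M_{t+1}G_{t+1}]\ge M_tG_t$. Equivalently, $\mathbb E_t[M_{t+1}\Delta_t]\ge0$. Using $G_t=a_tM_t$ and $1\le a_t\le A$, we get

$$
\begin{aligned}
-G_t\mathbb E_t[\Delta_t]&=a_t\mathbb E_t[(M_{t+1}-M_t)\Delta_t]-a_t\mathbb E_t[M_{t+1}\Delta_t]\\
&\le A\,\mathbb E_t\big|(M_{t+1}-M_t)\Delta_t\big|-\mathbb E_t[M_{t+1}\Delta_t].
\end{aligned}
$$

Since $M$ is a martingale with $M_T=G_T$,

$$
\sum_t\mathbb E[(M_{t+1}-M_t)^2]=\sigma^2,\qquad\sum_t\mathbb E[M_{t+1}\Delta_t]=\mathbb E[G_T(G_T-G_0)].
$$

Identity (8) and the Cauchy–Schwarz inequality therefore give

$$
\mathcal R^2\le\mathbb E[G_T^2]-G_0^2+2A\sigma\mathcal R-2\mathbb E[G_T(G_T-G_0)]=2A\sigma\mathcal R-\mathbb E[(G_T-G_0)^2].
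$$

The last expectation equals $\sigma^2+\mu^2$, which proves (12). The remaining assertions are proved in Appendix A.3. ∎

**Remark 3.9** Inequality (12) implies $\mathcal R\le(A+\sqrt{A^2-1})\sigma$. The supremum of $\mathcal R/\sigma$ over all markets, liabilities and optimal policies thus lies between $A+\sqrt{A^2-A}$ and $A+\sqrt{A^2-1}$. These numbers differ by less than $1/2$. We do not determine this supremum exactly. For comparison, when $l_0=0$ and returns are serially independent, the optimal policy has $\mathcal R^2=\sigma^2/\rho_0\le A\sigma^2$ (Appendix A.3).

### 3.4 Extension to a Market Without a Risk-Free Asset

In this subsection the scenario tree is finite, Assumption 2.1 holds, and Assumption 2.2 is not used. Wealth obeys $x_t=\mathbf 1^{\mathrm T}\boldsymbol u_t$ and $x_{t+1}=\boldsymbol e_t^{\mathrm T}\boldsymbol u_t$, as in problem $(\mathcal P)$ of [4]. With $Q_T=q_T=1$ and $m_T=-1$, the relevant recursions of [4] are

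$$
\begin{gathered}
\boldsymbol\Sigma_t=\mathbb E_t[Q_{t+1}\boldsymbol e_t\boldsymbol e_t^{\mathrm T}],\qquad Q_t=\frac1{\mathbf 1^{\mathrm T}\boldsymbol\Sigma_t^{-1}\mathbf 1},\qquad\boldsymbol\pi_t=Q_t\boldsymbol\Sigma_t^{-1}\mathbf 1,\\
m_t=\mathbb E_t[m_{t+1}p_t\boldsymbol\pi_t^{\mathrm T}\boldsymbol e_t],\qquad q_t=\mathbb E_t[q_{t+1}\boldsymbol\pi_t^{\mathrm T}\boldsymbol e_t].
\end{gathered}
$$

Gains are now measured against a benchmark. Let $B_t>0$ be the wealth of any fixed self-financing policy. For a constant target $\theta$, put

$$
G_t=\frac1{B_t}\Big(x_t+\frac{m_tl_t-\theta q_t}{Q_t}\Big).
$$

**Theorem 3.10** *In this setting, suppose that $\mathbb E_t[B_T^2]\le A\,Q_tB_t^2$ for all $t$. Then every policy satisfies*

$$
K^{-2}\,\mathbb E[(x_T-l_T-\theta)^2]\le\mathbb E\Big[B_T^2\Big(G_0^2+\sum_{t<T}\Delta_t^2\Big)\Big]\le K^2\,\mathbb E[(x_T-l_T-\theta)^2].
$$

*For each $A>1$, neither constant can be improved uniformly in $T$.*

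*Proof* Let $y_t=Q_{t+1}\boldsymbol\pi_t^{\mathrm T}\boldsymbol e_t/Q_t$. The recursions give $\mathbb E_t[y_t\boldsymbol e_t]=\mathbf 1$ and $\mathbb E_t[y_t^2/Q_{t+1}]=1/Q_t$. They also give $\mathbb E_t[y_tB_{t+1}]=B_t$ and $\mathbb E_t[y_tB_{t+1}G_{t+1}]=B_tG_t$.

We make a change of numeraire. Put $L_t=\mathbb E_t[B_T^2]$ and $\widetilde{\mathbb P}=(B_T^2/L_0)\mathbb P$, and define

$$
z_t=y_t\frac{B_{t+1}L_t}{B_tL_{t+1}},\qquad a_t=\frac{L_t}{B_t^2Q_t}.
$$

For $\mathcal F_{t+1}$-measurable $Y$ we have $\widetilde{\mathbb E}_t[Y]=\mathbb E_t[YL_{t+1}]/L_t$. The identities above become

$$
\widetilde{\mathbb E}_t[z_t]=1,\qquad\widetilde{\mathbb E}_t[z_t^2a_{t+1}]=a_t,\qquad\widetilde{\mathbb E}_t[z_tG_{t+1}]=G_t .
$$

Since $a_T=1$, the first two imply $a_t\ge1$ by backward induction. The hypothesis gives $a_t\le A$. Apply Lemma 3.3 under $\widetilde{\mathbb P}$ and multiply by $L_0$.

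For sharpness, take the returns $d_t$ of Appendix A.1. Let $\chi_t$ be independent, positive, two-valued variables with $\mathbb E[\chi_t^2]=1$, independent of $(d_t)$. The returns $\boldsymbol e_t=\chi_t(1,1+d_t)^{\mathrm T}$ satisfy Assumption 2.1. With the first asset as benchmark, $L_t=B_t^2$ and $Q_t=\rho_t$, and $(d_t)$ has the same law under $\widetilde{\mathbb P}$ as under $\mathbb P$. For $l_0=\theta=0$, the process $G=x/B$ can be chosen to be the extremal wealth process of Appendix A.1. ∎

### 3.5 Extension to No-Shorting Constraints

The constraint $\boldsymbol u_t\ge\mathbf 0$ is left in [4] to future numerical work. Theorem 3.4 bounds the conditioning of this problem. We return to the market with a risk-free asset, on a finite scenario tree. Let $F$ be the objective of $(\mathcal P_f)$, and give the space of policies the Euclidean norm

$$
\|\boldsymbol u\|^2=\sum_t\mathbb E[(\gamma_{t+1}\boldsymbol d_t^{\mathrm T}\boldsymbol u_t)^2].
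$$

Start from a feasible $\boldsymbol u^0=\boldsymbol y^0$. Given $\boldsymbol y^j$, compute its terminal net wealth $N_T$ and the vectors

$$
\boldsymbol g_t=\gamma_{t+1}\mathbb E_t\big[(2\omega(N_T-\mathbb E[N_T])-1)\boldsymbol d_t\big].
$$

Then, separately at each node, set

$$
\begin{aligned}
\boldsymbol u_t^{j+1}&=\arg\min_{\boldsymbol v\ge\mathbf 0}\Big\{\boldsymbol g_t^{\mathrm T}\boldsymbol v+\omega K^2\gamma_{t+1}^2(\boldsymbol v-\boldsymbol y_t^j)^{\mathrm T}\mathbb E_t[\boldsymbol d_t\boldsymbol d_t^{\mathrm T}](\boldsymbol v-\boldsymbol y_t^j)\Big\},\\
\boldsymbol y_t^{j+1}&=\boldsymbol u_t^{j+1}+\frac{K^2-1}{K^2+1}(\boldsymbol u_t^{j+1}-\boldsymbol u_t^j).
\end{aligned}\tag{13}
$$

**Corollary 3.11** *On a finite scenario tree satisfying Assumptions 2.1 and 2.2, the no-shorting problem has a unique solution $\boldsymbol u^*$. Every feasible $\boldsymbol u$ satisfies $\omega\|\boldsymbol u-\boldsymbol u^*\|^2\le K^2(F(\boldsymbol u)-F(\boldsymbol u^*))$, and the iterates (13) satisfy*

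$$
F(\boldsymbol u^j)-F(\boldsymbol u^*)\le2(1-K^{-2})^j\big(F(\boldsymbol u^0)-F(\boldsymbol u^*)\big).
$$

*Proof* The Hessian form of $F$ is $\boldsymbol u\mapsto2\omega\mathrm{Var}[\sum_t\gamma_{t+1}\boldsymbol d_t^{\mathrm T}\boldsymbol u_t]$. By Theorem 3.4 with $l_0=0$, its eigenvalues lie between $c_1=2\omega K^{-2}$ and $c_2=2\omega K^2$. Strong convexity gives the first two claims.

Scheme (13) is the accelerated projected gradient method with step $1/c_2$ and momentum $(\sqrt{c_2/c_1}-1)/(\sqrt{c_2/c_1}+1)$. For a $c_1$-strongly convex function with $c_2$-Lipschitz gradient, minimized over a closed convex set, [15, Theorem 10.42] bounds the error after $j$ steps by

$$
\big(1-\sqrt{c_1/c_2}\big)^j\Big(F(\boldsymbol u^0)-F(\boldsymbol u^*)+\frac{c_1}2\|\boldsymbol u^0-\boldsymbol u^*\|^2\Big).
$$

By the second claim, the last term in the bracket is at most $F(\boldsymbol u^0)-F(\boldsymbol u^*)$. ∎

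This rate depends on the horizon, the assets and the tree only through $A$, which may itself grow with the horizon. Each iteration still visits every node.

## 4 An Illustrative Example

### 4.1 The Impact of the Sharpe Ratio Bound

Table 1 gives the infimum and supremum of $\mathcal R/\sigma$ over all policies and horizons, from Theorems 3.4 and 3.7.

**Table 1** The range of $\mathcal R/\sigma$ (rounded)

| $S$ | Independent returns | General correlation |
|---|---|---|
| 0.5 | 0.74 to 1.46 | 0.38 to 2.62 |
| 1 | 0.61 to 2.08 | 0.17 to 5.83 |
| 2 | 0.50 to 3.54 | 0.056 to 17.94 |

### 4.2 The Impact of a Single Regime Switch

Let $n=1$, $r_t=1$ and $l_0=0$. The excess return is $1/6$ or $-1/3$ with equal probabilities, up to and including the first loss. Afterwards it is $\pm1/2$ with equal probabilities. This is the market of Appendix A.1 with $A=2$, $\varepsilon=1/2$ and $\kappa=2/3$, so every conditional dynamic Sharpe ratio is below $1$.

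By (16), the optimal policy has $\mathcal R/\sigma\to\sqrt{10}\approx3.16$ as $T\to\infty$. In any independent market with the same Sharpe ratio bound and no liability, the optimal policy has $\mathcal R/\sigma\le\sqrt2$, and no policy exceeds $2.08$.

By (15), the constant-proportion policy of Appendix A.1 has $\mathcal R/\sigma\to\sqrt5(1+\sqrt2)\approx5.40$. This is already close to the universal bound $K\approx5.83$.

## 5 Conclusion

Under a uniform bound $S$ on conditional dynamic Sharpe ratios, we have found the best horizon-free constants relating interim and terminal risk in the MVAL model, both with and without serial correlation. Correlation can make the reported net wealth of an efficient portfolio far more volatile than independence allows. The exact supremum in Remark 3.9 and the best constants for a fixed horizon remain open.

## References

[1] Markowitz H, Portfolio selection, *Journal of Finance*, 1952, **7**(1): 77–91.

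[2] Li D and Ng W L, Optimal dynamic portfolio selection: Multiperiod mean-variance formulation, *Mathematical Finance*, 2000, **10**(3): 387–406.

[3] Leippold M, Trojani F, and Vanini P, A geometric approach to multiperiod mean variance optimization of assets and liabilities, *Journal of Economic Dynamics and Control*, 2004, **28**(6): 1079–1113.

[4] Wu X P, Wu W P, and Lin Y, The impact of general correlation under multi-period mean-variance asset-liability portfolio management, *Journal of Systems Science & Complexity*, 2023, **36**: 2515–2536.

[5] Zhu S S, Li D, and Wang S Y, Risk control over bankruptcy in dynamic portfolio selection: A generalized mean-variance formulation, *IEEE Transactions on Automatic Control*, 2004, **49**(3): 447–457.

[6] Costa O L V and Araujo M V, A generalized multi-period mean-variance portfolio optimization with Markov switching parameters, *Automatica*, 2008, **44**: 2487–2497.

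[7] Schweizer M, Variance-optimal hedging in discrete time, *Mathematics of Operations Research*, 1995, **20**(1): 1–32.

[8] Černý A and Kallsen J, On the structure of general mean-variance hedging strategies, *Annals of Probability*, 2007, **35**(4): 1479–1531.

[9] Delbaen F, Monat P, Schachermayer W, et al., Weighted norm inequalities and hedging in incomplete markets, *Finance and Stochastics*, 1997, **1**(3): 181–227.

[10] Choulli T, Krawczyk L, and Stricker C, $\mathcal E$-martingales and their applications in mathematical finance, *Annals of Probability*, 1998, **26**(2): 853–876.

[11] Hukovic S, Treil S, and Volberg A, The Bellman functions and sharp weighted inequalities for square functions, *Complex Analysis, Operators, and Related Topics*, Birkhäuser, Basel, 2000, 97–113.

[12] Thiele C, Treil S, and Volberg A, Weighted martingale multipliers in the non-homogeneous setting and outer measure spaces, *Advances in Mathematics*, 2015, **285**: 1155–1188.

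[13] Domelevo K, Ivanisvili P, Petermichl S, et al., On the failure of lower square function estimates in the non-homogeneous weighted setting, *Mathematische Annalen*, 2019, **374**: 1923–1952, arXiv:1705.08376.

[14] Bañuelos R and Osękowski A, Weighted $L^2$ inequalities for square functions, *Transactions of the American Mathematical Society*, 2018, **370**: 2391–2422, arXiv:1603.07618.

[15] Beck A, *First-Order Methods in Optimization*, SIAM, Philadelphia, 2017.

## Appendix

### A.1 The Proof of Sharpness in Theorem 3.4

We use a tree with one live branch. Trees of this shape were used in [13] to show that the linear order in $A$ is optimal.

**The market.** Fix $A>1$. For $\varepsilon\in(0,1)$, let $\kappa$ be either root of

$$
(1+(A-1)\varepsilon)\kappa^2-2A\kappa+A=0.\tag{14}
$$

Both roots are real and positive. As $\varepsilon\to0$, they tend to $\kappa_\pm=A\pm\sqrt{A^2-A}$, and $2\kappa_\pm-1=K^{\pm1}$. Take $\varepsilon$ small enough that $\kappa\varepsilon<1$.

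Let $n=1$, $r_t=1$ and $l_0=0$. The market starts in an *active* regime, in which each period has two outcomes.

- With probability $1-\varepsilon$, the excess return is $d_t=\kappa\varepsilon/2$ and the market stays active.
- With probability $\varepsilon$, the excess return is $d_t=-(1-\kappa\varepsilon)/2$ and the market becomes *quiet* forever.

In the quiet regime, $d_t=\pm1/2$ with equal probabilities, so $z_t=a_t=1$ there. Assumption 2.1 holds, and all gross returns are positive.

In the active regime, the equations $\mathbb E_t[z_t]=1$ and $\mathbb E_t[z_td_t]=0$ force $z_t=(1-\kappa\varepsilon)/(1-\varepsilon)$ on staying and $z_t=\kappa$ on switching. Let $\alpha_j$ be the active value of $a_t$ when $j$ periods remain. By (4),

$$
\alpha_0=1,\qquad\alpha_{j+1}=\vartheta\alpha_j+\kappa^2\varepsilon,\qquad\text{where }\vartheta=\frac{(1-\kappa\varepsilon)^2}{1-\varepsilon}.
$$

Equation (14) is equivalent to $1-\vartheta=\kappa^2\varepsilon/A$. Hence $0<\vartheta<1$, and $\alpha_j=A-(A-1)\vartheta^j$ increases to $A$. Assumption 2.2 thus holds for every $T$.

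**The policy.** Define $g>0$ by $(1-\varepsilon)(1+g\kappa\varepsilon)^2=1$. Then $2g\kappa\to1$ as $\varepsilon\to0$. Let $x_0=1$, and invest $u_t=2gx_t>0$ while the market is active and nothing afterwards.

Wealth is multiplied by $1+g\kappa\varepsilon$ on staying and by $h=1-g(1-\kappa\varepsilon)$ on switching. By the choice of $g$, we have $\mathbb E[x_t^2;\text{ active at }t]=1$ for all $t$. Summing over the periods gives

$$
\begin{aligned}
\mathcal R^2&=T\varepsilon g^2\big[(1-\varepsilon)\kappa^2\varepsilon+(1-\kappa\varepsilon)^2\big],\\
\mathbb E[x_T^2]&=1+T\varepsilon h^2,\\
\mathbb E[x_T]&=(1-\varepsilon)^{T/2}+\varepsilon h\sum_{t<T}(1-\varepsilon)^{t/2}.
\end{aligned}
$$

The mean stays bounded as $T\to\infty$, so

$$
\lim_{T\to\infty}\frac{\sigma^2}{\mathcal R^2}=\lim_{T\to\infty}\frac{\mathbb E[x_T^2]}{1+\mathcal R^2}=\frac{(1-g(1-\kappa\varepsilon))^2}{g^2[(1-\varepsilon)\kappa^2\varepsilon+(1-\kappa\varepsilon)^2]}.\tag{15}
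$$

As $\varepsilon\to0$, the right side tends to $(2\kappa_\pm-1)^2=K^{\pm2}$. Both constants in (7) and in (9) are therefore best possible.

**The claim in Remark 3.5.** Add an initial period. With probability $\tau$, its excess return is $0$ and the active regime begins. Otherwise its excess return is $\pm1/2$ with equal probabilities and the market is quiet. By symmetry, $k_0=0$ and $\rho_0=\mathbb E[\rho_1]\ge1-\tau$.

Use the policy above on the active branch only. The terms of order $T$ in $\sigma^2$ and $\mathcal R^2$ are both multiplied by $\tau$, so (15) is unchanged. Since $A>1$ and $\tau\in(0,1)$ are arbitrary, the claim follows. ∎

### A.2 The Proof of Sharpness in Theorem 3.7

Fix $\lambda\in(\lambda_-,\lambda_+)$ with $\lambda\ne1$. Let $\psi_1=\lambda,\psi_2,\dots,\psi_T=1$ be equally spaced. For $1\le t<T$, put

$$
\beta_t=\frac{(\psi_{t+1}-\psi_t)(\psi_{t+1}-\lambda)}{\psi_{t+1}^2},\qquad g_t=\frac{\psi_{t+1}}{\psi_{t+1}-\lambda}.
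$$

The $\beta_t$ are positive and uniformly $O(1/T)$. For large $T$, take $r_t=1$, $l_0=0$ and independent excess returns

$$
d_0=\pm\tfrac12,\qquad d_t=\beta_t\pm\sqrt{\beta_t(1-\beta_t)}\quad(1\le t<T),
$$

with equally likely signs. Then $\mathbb E[d_t]=\mathbb E[d_t^2]=\beta_t$ for $t\ge1$. By convergence of Riemann sums,

$$
-\ln\rho_0=-\sum_{t=1}^{T-1}\ln(1-\beta_t)\longrightarrow\int_\lambda^1\frac{\psi-\lambda}{\psi^2}\,d\psi=\varphi(\lambda)<\ln A .
$$

Since $\rho_t\ge\rho_0$, Assumption 2.2 holds for large $T$.

Let $x_0=0$ and $u_0=2$, and let $u_t=-g_tx_t$ for $t\ge1$. For $t\ge1$,

$$
\psi_{t+1}\mathbb E[(1-g_td_t)^2]-\lambda g_t^2\mathbb E[d_t^2]=\psi_{t+1}-\frac{\beta_t\psi_{t+1}^2}{\psi_{t+1}-\lambda}=\psi_t .
$$

Multiply by $\mathbb E[x_t^2]$ and sum over $t\ge1$. Since $x_1=\pm1$, this gives $\mathbb E[x_T^2]-\lambda(\mathcal R^2-1)=\lambda$. The symmetric first period makes $\mathbb E[x_T]=0$. Hence $\sigma^2=\lambda\mathcal R^2$, and $\lambda$ can be taken arbitrarily close to $\lambda_-$ or $\lambda_+$. ∎

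### A.3 The Proof of Sharpness in Theorem 3.8

Let $l_0=0$. Consider the policy whose process $G=N-\theta$ satisfies

$$
G_0=-\frac1{2\omega\rho_0},\qquad G_{t+1}=G_t(1-\boldsymbol k_t^{\mathrm T}\boldsymbol d_t)=G_t\,\frac{z_ta_{t+1}}{a_t}.
$$

Then $G_T=\rho_0G_0\prod_tz_t$. This variable is orthogonal to all admissible gains and has mean $-1/(2\omega)$. The first-order condition holds, so the policy is optimal by convexity. By (4), $\mathbb E[G_T^2]=\rho_0G_0^2$, and therefore

$$
\sigma^2=\rho_0(1-\rho_0)G_0^2,\qquad\sigma^2+\mu^2=(1-\rho_0)G_0^2=\sigma^2/\rho_0 .
$$

If returns are serially independent, then $\mathbb E_t[(1-\boldsymbol k_t^{\mathrm T}\boldsymbol d_t)\boldsymbol d_t]=\mathbf 0$, so $\mathbb E[G_{t+1}\Delta_t]=0$. It follows that $\mathcal R^2=G_0^2-\mathbb E[G_T^2]=\sigma^2/\rho_0$, as stated in Remark 3.9.

Now take the market of Appendix A.1, and scale $G$ so that $G_0^2=1$. We have

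$$
\mathbb E[G_t^2;\text{ active at }t]=\vartheta^t(\alpha_{T-t}/\alpha_T)^2\le\vartheta^t .
$$

The factor $z_ta_{t+1}/a_t$ equals $1$ in the quiet regime, and it is bounded uniformly in $t$ and $T$. For fixed $t$ and $T\to\infty$, it tends to $(1-\kappa\varepsilon)/(1-\varepsilon)$ on staying and to $\kappa/A$ on switching. Dominated convergence and $1-\vartheta=\kappa^2\varepsilon/A$ give

$$
\lim_{T\to\infty}\mathcal R^2=\frac A{\kappa^2}\Big[\frac{(1-\kappa)^2\varepsilon}{1-\varepsilon}+\Big(1-\frac\kappa A\Big)^2\Big],\qquad\lim_{T\to\infty}\sigma^2=\frac{A-1}{A^2}.\tag{16}
$$

Let $\varepsilon\to0$. Since $(1-\kappa_\pm/A)^2=(A-1)/A$ and $\kappa_+\kappa_-=A$, the ratio $\mathcal R/\sigma$ tends to $A/\kappa_\pm=\kappa_\mp$. Also $(\sigma^2+\mu^2)/\sigma^2=\alpha_T\to A$. Hence

$$
\frac{\mathcal R^2+\sigma^2+\mu^2}{\sigma\mathcal R}\longrightarrow\kappa_\mp+\frac A{\kappa_\mp}=\kappa_++\kappa_-=2A,
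$$

so the constant in (12) is best possible. ∎
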